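\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\title{\bf Unbiased estimation of extended Gini indices beyond gamma distributions, with a sharp threshold for the local converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimators of the extended lower and upper Gini indices of order $m$ are known to be unbiased for gamma populations. We prove that this property does not characterize the gamma family. For every $m\geqslant2$ and each of the two indices, we construct non-gamma densities under which the estimator is exactly unbiased at all sample sizes. They are log-periodic perturbations of gamma densities whose shapes approach $m/(m-1)$ from above. For the lower index this value is sharp: if the estimator is unbiased at all sample sizes and the density is, near the origin, close in a smooth sense to a gamma density of smaller shape, then the population is gamma. For the classical Gini coefficient the threshold is $G=3/8$. We also characterize the gamma family, without any smoothness assumption, by unbiasedness at sufficiently many orders $m$.
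\end{abstract}

\noindent{\small{\bfseries Keywords.} Gamma distribution, extended Gini index, unbiased estimator, characterization, constant regression, log-periodic density.}\\
{\small{\bfseries Mathematics Subject Classification (2020).} 62E10 $\cdot$ 60E05 $\cdot$ 62F10.}

\section{Introduction}

Gini-type indices are ratios of expectations, and their sample versions are usually biased. Gamma populations are an exception. The adjusted sample Gini coefficient is unbiased at every sample size for exponential populations \citep{Deltas2003} and, more generally, for all gamma populations \citep{Baydil2025}. \citet{VS2025a} introduced the extended lower and upper Gini indices. Their main theorem expresses the expectations of the corresponding estimators through Laplace transforms, and yields unbiasedness under gamma sampling.

Later work enlarged the class of indices while keeping the gamma model. \citet{Shih2025} derived the result for the Gini coefficient from the independence of sums and proportions. \citet{VS2026} treated linear combinations of order statistics, and \citet{VSQ2026} treated general symmetric homogeneous kernels. By the theorem of \citet{Lukacs1955}, the independence used in these proofs holds only for gamma laws. For other populations, exact bias formulas are given by \citet{Zou2025}, \citet{VS2025b} and \citet{VQ2026}.

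How far unbiasedness extends beyond the gamma family is asked in \citet{VS2025b}. That paper characterizes gamma laws by a sufficient condition for unbiasedness, namely that every exponential tilt is a rescaling. \citet[Remark~1]{Shih2025} notes that two-point laws with equal weights give an unbiased Gini estimator at the single sample size $n=2$. We know of no earlier non-degenerate example, other than gamma, that works for all $n$, and of no theorem deducing the gamma law from unbiasedness.

In this paper, we obtain both. Put
\[
\alpha_*=\frac{m}{m-1}.
\]
Theorem~\ref{thm-exist} gives, for each order $m$ and each of the two indices, non-gamma populations for which the estimator is unbiased at every sample size. They branch off the gamma family at a sequence of shapes tending to $\alpha_*$ from above. Theorem~\ref{thm-rigid} shows that, for the lower index, this cannot happen at any shape below $\alpha_*$. Its smoothness assumption concerns only a neighborhood of the origin. The construction adapts the idea of Hopf bifurcation for delay equations \citep[see][]{Hale1993}. Log-periodic solutions are familiar from other characterization problems \citep[see][]{KLR1973}.

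Section~\ref{sec:02} reduces unbiasedness to an integral equation and gives two characterizations of the gamma family. Section~\ref{sec:03} constructs the non-gamma populations, and Section~\ref{sec:04} proves the converse below the threshold. Section~\ref{sec:05} treats the classical Gini coefficient and standard income models. Section~\ref{sec:06} states what remains open.

\section{Unbiasedness at all sample sizes, properties and characterizations}\label{sec:02}

Throughout, $X$ is positive and non-degenerate with finite mean $\mu$, the variables $X_1,X_2,\ldots$ are independent copies of $X$, and $S_n=X_1+\cdots+X_n$. Fix $m\geqslant2$, let $h$ be either the minimum or the maximum of $m$ arguments, and put
\[
c_X=\frac{\E[h(X_1,\ldots,X_m)]}{m\mu}\in(0,1).
\]
The indices of \citet{VS2025a} are $IG_{m;\min}=1/m-c_X$ for $h=\min$ and $IG_{m;\max}=c_X-1/m$ for $h=\max$. For $n\geqslant m$ and $1\leqslant i\leqslant m$, their estimators are
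\begin{align*}
\widehat{\,_iIG}_{m;\min}&=\frac{n}{m\binom nm S_n}\sum_{1\leqslant j_1<\cdots<j_m\leqslant n}\big[X_{j_i}-\min\{X_{j_1},\ldots,X_{j_m}\}\big],\\
\widehat{\,^iIG}_{m;\max}&=\frac{n}{m\binom nm S_n}\sum_{1\leqslant j_1<\cdots<j_m\leqslant n}\big[\max\{X_{j_1},\ldots,X_{j_m}\}-X_{j_i}\big].
\end{align*}
By exchangeability, the bias does not depend on $i$ and equals
\begin{equation}\label{bias}
\pm\frac nm\,\E\left[\frac{h(X_1,\ldots,X_m)-c_XS_m}{S_n}\right],
\end{equation}
with the minus sign for the lower index. We write $X\in\U_{m;h}$ if \eqref{bias} vanishes for all $n\geqslant m$.

Let $\mathscr L(z)=\E[e^{-zX}]$, and let $Y_z$ have the tilted law $e^{-zx}\mathbb P(X\in\dd x)/\mathscr L(z)$. The next result combines the Laplace transform computation of \citet{Baydil2025}, \citet{VS2025a,VS2025b} and \citet{Zou2025} with M\"untz's theorem. We use that theorem in the following form: a finite signed measure on $(0,1)$ is zero if its moments vanish along a set of positive integers whose reciprocals have infinite sum.

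\begin{proposition}\label{prop-crit}
Let $\mathcal N\subset\{m,m+1,\ldots\}$ satisfy $\sum_{n\in\mathcal N}1/n=\infty$. The following are equivalent:
\begin{enumerate}
\item[(a)] the bias \eqref{bias} vanishes for all $n\in\mathcal N$;
\item[(b)] $X\in\U_{m;h}$;
\item[(c)] $\E[h(X_1,\ldots,X_m)\mid S_m]=cS_m$ for a constant $c$, which is then $c_X$;
\item[(d)] $c_{Y_z}=c_X$ for all $z>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Psi(z)=\E[\{h(X_1,\ldots,X_m)-c_XS_m\}e^{-zS_m}]$. This function is continuous and $\int_0^\infty|\Psi|\leqslant1$. Since $1/S_n=\int_0^\infty e^{-zS_n}\dd z$, the expectation in \eqref{bias} is $\int_0^\infty\Psi(z)\mathscr L^{n-m}(z)\dd z$. The map $\mathscr L$ is a homeomorphism of $(0,\infty)$ onto $(0,1)$. By M\"untz's theorem, applied to the image of $\Psi(z)\dd z$, each of (a) and (b) is equivalent to $\Psi\equiv0$. So is (c), by uniqueness of Laplace transforms. So is (d), because $\Psi(z)=m\mathscr L^m(z)\E[Y_z](c_{Y_z}-c_X)$.
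\end{proof}

Under $\E_\alpha$, let $D=(D_1,\ldots,D_m)$ have the Dirichlet$(\alpha,\ldots,\alpha)$ distribution. Suppose that on $(0,x_0)$ the law of $X$ has density $x^{\alpha-1}e^{-\lambda x}p(\log x)$, where $\alpha>0$ and $\lambda\in\mathbb R$. The substitution $x_l=e^tu_l$, with $\sum_lu_l=1$, shows that (c) implies
\begin{equation}\label{main-eq}
\E_\alpha\Big[\{h(D)-c\}\prod_{l=1}^mp(t+\log D_l)\Big]=0\quad\text{for almost all }t<\log x_0.
\end{equation}
When $x_0=\infty$, \eqref{main-eq} is equivalent to (c). Since $\sum_lD_l=1$, multiplying a solution $p$ by $\exp(ae^t)$, $a\in\mathbb R$, gives another solution.

We use the notation
\[
\beta=(m-1)\alpha,\qquad b=h(1,0,\ldots,0),\qquad c(\alpha)=\E_\alpha[h(D)],
\]
and
\[
\Delta_\alpha(\rho)=\E_\alpha[\{h(D)-c(\alpha)\}D_1^\rho],\qquad \re\rho>-\alpha.
\]
The gamma law corresponds to constant $p$ and $c=c(\alpha)$. The linearization of \eqref{main-eq} at $p=1$ multiplies $e^{\rho t}$ by $m\Delta_\alpha(\rho)$, so the zeros of $\Delta_\alpha$ govern the nearby solutions.

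\begin{proposition}\label{prop-basic}
\begin{enumerate}
\item[(a)] The function $c(\cdot)$ is smooth. For $h=\min$, it is strictly increasing and $c(1)=1/m^2$.
\item[(b)] The only zeros of $\Delta_\alpha$ in $[0,\infty)$ are $0$ and $1$, and $\Delta_\alpha'(0)\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X_l\sim\text{Gamma}(\alpha,1)$.

(a) Smoothness follows by differentiating the Dirichlet integral. For $h=\min$ we have $mc(\alpha)=\E[\min_lX_l/\alpha]$, which gives $c(1)$. For $\alpha'>\alpha$, obtain $X_l'$ by adding to $X_l$ an independent Gamma$(\alpha'-\alpha,1)$ variable. Then $\E[X_l/\alpha\mid X_1',\ldots,X_m']=X_l'/\alpha'$, and the conditional Jensen inequality gives $c(\alpha)\leqslant c(\alpha')$. The inequality is strict, since each coordinate is the unique minimum with positive conditional probability.

(b) Clearly $\Delta_\alpha(0)=0$, and $\Delta_\alpha(1)=0$ by symmetry. Put $\phi(x)=\E[h(x,X_2,\ldots,X_m)]-c(\alpha)(x+\beta)$. The independence of $S_m$ and the proportions gives
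\begin{equation}\label{phi}
\E[\phi(X_1)X_1^\rho]=\frac{\Gamma(m\alpha+1+\rho)}{\Gamma(m\alpha)}\,\Delta_\alpha(\rho).
\end{equation}
The function $\phi$ is strictly convex or strictly concave, and $\E[\phi(X_1)]=\E[\phi(X_1)X_1]=0$. Hence it changes sign exactly twice. Let $g(x)$ be $\log x$ or $x^\rho$ with $0<\rho\neq1$, and let $g_0$ be the affine function that agrees with $g$ at the two sign changes. Then $\phi\,(g-g_0)$ has a strict constant sign away from these two points. Thus $\E[\phi(X_1)g(X_1)]\ne0$, and (b) follows from \eqref{phi}.
\end{proof}

\begin{proposition}\label{prop-cont}
Let $X\in\U_{m;h}$. If on some interval $(0,x_0)$ the law of $X$ has density $Cx^{\alpha-1}e^{-\lambda x}$, with $C,\alpha>0$ and $\lambda\in\mathbb R$, then $\lambda>0$ and $X\sim\text{Gamma}(\alpha,\lambda)$.
\end{proposition}

\begin{proof}
Put $\nu(\dd x)=C^{-1}e^{\lambda x}\mathbb P(X\in\dd x)$, $\nu_0(\dd x)=x^{\alpha-1}\dd x$ and $\sigma=\nu-\nu_0$. Write $s=x_1+\cdots+x_m$. By Proposition~\ref{prop-crit}(c), the image of $(h-c_Xs)\nu^{\otimes m}$ under $s$ is zero. The corresponding image for $\nu_0$ vanishes on $(0,x_0)$, and hence everywhere by homogeneity.

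On $\{s<2x_0\}$ at most one coordinate is at least $x_0$. Therefore $\nu^{\otimes m}-\nu_0^{\otimes m}$ consists there of the $m$ terms with exactly one factor $\sigma$, and the coordinate $x$ carrying $\sigma$ is the largest. The sum $y=s-x$ of the other coordinates has a density proportional to $y^{\beta-1}$. Given $x$ and $y$, the average of $h-c_Xs$ is $(b-c_X)s+\kappa y$ for a constant $\kappa$. So the absolutely continuous function $w(s)=\int_{(0,s)}(s-x)^\beta\sigma(\dd x)$ satisfies
\[
(b-c_X)\,s\,w'(s)+\kappa\beta\,w(s)=0\quad\text{for almost all }s<2x_0.
\]
Since $b\ne c_X$ and $w=0$ on $(0,x_0)$, we get $w=0$ on $(0,2x_0)$. Fractional integration is injective, so $\sigma=0$ on $(0,2x_0)$. Iterating gives $\sigma=0$, and finiteness of the total mass forces $\lambda>0$.
\end{proof}

We can now give two characterizations that hold for both indices and all shapes.

\begin{proposition}\label{prop-series}
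Suppose that near the origin $X$ has a density given by an absolutely convergent series $x^{\alpha-1}\sum_{j\geqslant0}a_jx^{\rho_j}$, where $\alpha,a_0>0$ and $0=\rho_0<\rho_1<\cdots\to\infty$. Then $X\in\U_{m;h}$ if and only if $X$ is gamma distributed.
\end{proposition}

\begin{proof}
Gamma laws satisfy \eqref{main-eq}. Conversely, let $X\in\U_{m;h}$. Choose $\lambda\in\mathbb R$ so that the expansion of $p(\log x)=e^{\lambda x}\sum_ja_jx^{\rho_j}$ has no term in $x^1$. If $p$ is not constant near $-\infty$, then $p(t)=a_0\{1+ae^{\rho t}+o(e^{\rho t})\}$ as $t\to-\infty$, with $a\neq0$ and $0<\rho\ne1$. The leading term of \eqref{main-eq} gives $c=c(\alpha)$, and the next gives $ma\Delta_\alpha(\rho)=0$. This contradicts Proposition~\ref{prop-basic}(b). So $p$ is constant near $-\infty$, and Proposition~\ref{prop-cont} applies.
\end{proof}

\begin{proposition}\label{prop-many}
Let $\mathcal M\subset\{2,3,\ldots\}$ satisfy $\sum_{m\in\mathcal M}1/m=\infty$. Then $X\in\U_{m;\min}$ for all $m\in\mathcal M$ if and only if $X$ is gamma distributed. The same holds for $\U_{m;\max}$.
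\end{proposition}

\begin{proof}
Only necessity needs proof. If $F$ is the distribution function of $X$, then $c_X=\mu^{-1}\int_0^1F^{-1}(u)(1-u)^{m-1}\dd u$ for the minimum; for the maximum, $u$ replaces $1-u$. By M\"untz's theorem these numbers, for $m\in\mathcal M$, determine a law up to scale \citep[compare][]{KK2002}. By Proposition~\ref{prop-crit}(d), every $Y_z$ is therefore a rescaling of $X$ in law, which is the situation studied for densities by \citet{VS2025b}. In particular, with $\mu_z=\E[Y_z]$, we have $-\mu_z'=\operatorname{Var}(Y_z)=\mu_z^2/\alpha$ for a constant $\alpha\in(0,\infty)$. Hence $-(\log\mathscr L)'(z)=\mu_z=\alpha/(z+\alpha/\mu)$, and $\mathscr L$ is a gamma Laplace transform.
\end{proof}

\section{Unbiasedness of the estimators for non-gamma populations}\label{sec:03}

This section constructs periodic solutions of \eqref{main-eq} from purely imaginary zeros of $\Delta_\alpha$. Write $\br x=1+|x|$, $B_\alpha=\Gamma^m(\alpha)/\Gamma(m\alpha)$ and
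\[
T_g(\xi)=\E_\alpha\Big[g(D)\prod_{l=1}^mD_l^{\ii\xi_l}\Big],\qquad\xi\in\mathbb R^m.
\]
Let $\varsigma=1$ for $h=\min$ and $\varsigma=(-1)^{m-1}$ for $h=\max$, and put
\[
\delta=(m-1)\alpha-m,\qquad P(\alpha)=\{b-c(\alpha)\}\Gamma^{m-1}(\alpha),\qquad Q(\alpha)=\varsigma\,\frac{m^{m-1-m\alpha}}{m-1}.
\]
Note that $\delta=0$ exactly when $\alpha=\alpha_*$.

\begin{proposition}\label{prop-fourier}
Let $\eta=1/(2m-2)$. There are $C$ and an integer $s_0\geqslant2$, depending only on $m$, such that for $\alpha\in[\alpha_*,3]$,
\begin{equation}\label{multi}
|T_1(\xi)|+|T_h(\xi)|\leqslant C\br{\xi_1}^{-m}\prod_{l=2}^m\br{\xi_l}^{s_0}.
\end{equation}
Moreover, uniformly in $\alpha\in[\alpha_*,3]$, as $\omega\to\infty$,
\begin{equation}\label{asym}
B_\alpha(\ii\omega)^m\Delta_\alpha(\ii\omega)=P(\alpha)(\ii\omega)^{-\delta}-Q(\alpha)m^{-\ii\omega}+O(\omega^{-\eta}).
\end{equation}
\end{proposition}

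\begin{proof}
Put $a_l=\alpha+\ii\xi_l$ and $\Xi=\prod_{l\geqslant2}\br{\xi_l}$. Let $\Sigma_r$ be the simplex of probability vectors of length $r$, with its usual measure of total mass $1/(r-1)!$. For $2\leqslant r\leqslant m$, we first estimate
\[
M_r(a_1,\ldots,a_r)=\int_{\Sigma_r}\min(u)\prod_{l=1}^ru_l^{a_l-1}\dd u.
\]
Let $A=a_1+\cdots+a_r$ and $A'=A-a_1$. Substitute $y_l=u_l/u_1$ and $y=y_2+\cdots+y_r$, and use $\min\{1,y_2,\ldots,y_r\}=\int_0^1\prod_{l\geqslant2}\mathbf 1_{\{y_l>t\}}\dd t$. This gives
\[
M_r=\int_0^\infty W(y)(1+y)^{-A-1}\dd y,\qquad
W(y)=\int_0^1t^{A'-1}V(y/t)\dd t=y^{A'}\int_y^\infty\frac{V(v)}{v^{A'+1}}\dd v,
\]
where $V$ is the convolution of the functions $y^{a_l-1}\mathbf 1_{\{y>1\}}$, $2\leqslant l\leqslant r$. Thus $V=0$ on $(0,r-1)$, and
\[
V(r-1+w)=w^{r-2}\int_{\Sigma_{r-1}}\prod_{l=2}^r(1+wu_l)^{a_l-1}\dd u,\qquad w>0.
\]
Differentiate under the integral signs, using $\alpha>1$ and $u_l/(1+wu_l)\leqslant1/(1+w)$. We obtain
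\[
|V^{(j)}(y)|+|W^{(j)}(y)|\leqslant C\,\Xi^jy^{(r-1)\alpha-1-j},\qquad y>r-1,\quad 0\leqslant j\leqslant r+1.
\]
On $(0,r-1)$ we have $W(y)=W_0y^{A'}$ with $|W_0|\leqslant C$. As $\re A'\geqslant r-1+2\eta$, the derivatives of $W$ of order less than $r$ vanish at $0$, and $W^{(r)}$ is integrable there. At $y=r-1$, the first discontinuous derivative of $V$ is $V^{(r-2)}$, with jump $1$. Since $yW'=A'W-V$, the first discontinuous derivative of $W$ is $W^{(r-1)}$, with jump $-1/(r-1)$. Integrating by parts $r$ times therefore gives
\begin{equation}\label{parts}
A(A-1)\cdots(A-r+1)M_r=-\frac{r^{r-1-A}}{r-1}+\int_0^\infty W^{(r)}(y)(1+y)^{r-1-A}\dd y.
\end{equation}
The right side is $O(\Xi^r)$. Also $\re A>r$ and $\br{\operatorname{Im}A}\geqslant\br{\xi_1}/\Xi$. Hence
\begin{equation}\label{Mr}
|M_r|\leqslant C\br{\xi_1}^{-r}\Xi^{2r}.
\end{equation}
When $\xi=(\omega,0,\ldots,0)$, the integral in \eqref{parts} is $O(\omega^{-\eta})$. Indeed, $(0,\omega^{-1/2})$ contributes $O(\omega^{-\eta})$, and one more integration by parts on $(\omega^{-1/2},r-1)$ and on $(r-1,\infty)$ bounds the rest by $O(\omega^{-1/2})$. Thus
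\begin{equation}\label{Mm}
(\ii\omega)^mM_m(\alpha+\ii\omega,\alpha,\ldots,\alpha)=-\frac{m^{m-1-m\alpha}}{m-1}\,m^{-\ii\omega}+O(\omega^{-\eta}).
\end{equation}

From now on, let $A=a_1+\cdots+a_m$. By Stirling's formula, $|\Gamma(x+\ii y)|\asymp\br y^{x-1/2}e^{-\pi|y|/2}$ for $x$ in compact subsets of $(0,\infty)$. In each gamma quotient below, the product of the exponential factors is at most $1$ by the triangle inequality. Consequently
\[
B_\alpha T_1(\xi)=\frac{\prod_l\Gamma(a_l)}{\Gamma(A)}=O\big(\br{\xi_1}^{-m-\delta}\Xi^{C}\big).
\]
At $\xi=(\omega,0,\ldots,0)$, this quotient equals $\Gamma^{m-1}(\alpha)(\ii\omega)^{-m-\delta}\{1+O(1/\omega)\}$. Together with \eqref{Mr} and \eqref{Mm}, this proves both claims for $h=\min$.

For $h=\max$, use $\max(u)=\sum_{J\ne\emptyset}(-1)^{|J|-1}\min_{l\in J}u_l$. The singletons add up to $1=b$, and the full set contributes $\varsigma M_m$ to $B_\alpha T_h$. A set $J$ with $2\leqslant|J|=r<m$ contributes, up to sign,
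\[
M_r\big((a_l)_{l\in J}\big)\,\frac{\Gamma\big(1+\sum_{l\in J}a_l\big)\prod_{l\notin J}\Gamma(a_l)}{\Gamma(A+1)},
\]
as one sees by computing $\int_{(0,\infty)^m}(\min_{l\in J}x_l)\prod_lx_l^{a_l-1}e^{-x_l}\dd x$ in two ways. This is $O(\br{\xi_1}^{-r-(m-r)\alpha}\Xi^C)$ if $1\in J$, and $O(\br{\xi_1}^{-(m-1)\alpha-1}\Xi^C)$ if $1\notin J$. Both are $O(\br{\xi_1}^{-m-\eta}\Xi^C)$, which completes the proof.
\end{proof}

We next find a disc of parameters in which $\Delta_\alpha(\ii\omega)$ has a zero that survives perturbation, while $\Delta_\alpha$ stays away from zero at all higher harmonics. Put
\[
\Omega(\alpha,\omega)=\frac{B_\alpha(\ii\omega)^mm^{\ii\omega}}{Q(\alpha)}\ne0.
\]

\begin{proposition}\label{prop-disc}
For every sufficiently large integer $k$, there are $r_k,C_k>0$ and a continuous map $\zeta\mapsto(\alpha,\omega)\in(\alpha_*,3]\times[1,\infty)$ on the complex disc $|\zeta|\leqslant r_k$ such that
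\begin{equation}\label{disc}
|\Omega(\alpha,\omega)\Delta_\alpha(\ii\omega)-\zeta|\leqslant r_k/2,\qquad
|\Delta_\alpha(\ii j\omega)|\geqslant C_k^{-1}j^{-m}\quad(j\geqslant2).
\end{equation}
As $k\to\infty$, we have $\alpha\to\alpha_*$ uniformly on the disc.
\end{proposition}

\begin{proof}
Since $1-\max(D)\geqslant\min(D)$, Proposition~\ref{prop-basic}(a) gives $|b-c(\alpha_*)|\geqslant1/m^2$ for both choices of $h$. Convexity of $\log\Gamma$ gives $\Gamma^{m-1}(\alpha_*)\geqslant e^{-\gamma}>1/2$, where $\gamma$ is Euler's constant. Hence
\[
|P(\alpha_*)|>\frac1{2m^2}\geqslant\frac{m^{-2-1/(m-1)}}{m-1}=|Q(\alpha_*)|.
\]
Write $P(\alpha)/Q(\alpha)=e^{K(\delta)+\ii\vartheta}$, where $\vartheta\in\{0,\pi\}$ is constant and $K$ is real and smooth. We have just shown that $K(0)>0$. By \eqref{asym},
\begin{equation}\label{Z}
\begin{gathered}
\Omega(\alpha,\omega)\Delta_\alpha(\ii\omega)=e^{Z(\delta,\omega)}-1+O(\omega^{-\eta}),\\
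Z(\delta,\omega)=K(\delta)-\delta\log\omega+\ii(\omega\log m-\pi\delta/2+\vartheta).
\end{gathered}
\end{equation}
Let $\omega_k=(2\pi k-\vartheta)/\log m$, $\ell=\log\omega_k$ and $r_k=\ell^{-2}$. For large $k$, the equation $K(\delta)=\delta\ell$ has a solution $\delta_k$ between $K(0)/(2\ell)$ and $2K(0)/\ell$. For $\zeta=x+\ii y$ in the disc, define
\[
\delta=\delta_k-\frac x\ell,\qquad\alpha=\frac{m+\delta}{m-1},\qquad\omega=\omega_k+\frac{y+\pi\delta/2}{\log m}.
\]
Then $K(0)/(3\ell)\leqslant\delta\leqslant3K(0)/\ell$ and $Z(\delta,\omega)=2\pi\ii k+\zeta+O(\ell^{-3})$. By \eqref{Z}, $\Omega(\alpha,\omega)\Delta_\alpha(\ii\omega)=\zeta+O(\ell^{-3})$, which gives the first inequality. Since $|e^{Z(\delta,j\omega)}|=j^{-\delta}|e^{Z(\delta,\omega)}|$, we also have, uniformly in $j\geqslant2$,
\[
|\Omega(\alpha,j\omega)\Delta_\alpha(\ii j\omega)|\geqslant1-2^{-\delta}-O(\ell^{-2})\geqslant\frac1{C\ell}.
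\]
This gives the second inequality.
\end{proof}

\begin{theorem}\label{thm-exist}
Let $m\geqslant2$ and $h\in\{\min,\max\}$. There is a sequence $\alpha_k>\alpha_*$, with $\alpha_k\to\alpha_*$, having the following property. For every $k$, every integer $N\geqslant0$ and every $\epsilon>0$, there are a number $\alpha>\alpha_*$ and a positive, non-constant, periodic function $p\in C^N(\mathbb R)$, with $|\alpha-\alpha_k|<\epsilon$ and $\|p-1\|_{C^N}<\epsilon$, such that for every $\lambda>0$ the density
\begin{equation}\label{density}
f(x)\propto x^{\alpha-1}e^{-\lambda x}p(\log x),\qquad x>0,
\end{equation}
defines a non-gamma member of $\U_{m;h}$. Thus the corresponding estimator is exactly unbiased under $f$ for all $n\geqslant m$ and all $i=1,\ldots,m$.
\end{theorem}

\begin{proof}
Fix $k$ as in Proposition~\ref{prop-disc} and an integer $s\geqslant s_0$. Constants in this proof may depend on $m$, $k$ and $s$. For $0<\varepsilon<1$, let
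\[
\mathcal K=\Big\{(\zeta,d,(p_j)_{j\geqslant2})\in\mathbb C\times\mathbb R\times\ell^1:\ |\zeta|\leqslant r_k,\ |d|\leqslant\varepsilon,\ \sum_{j\geqslant2}\br j^s|p_j|\leqslant\varepsilon\Big\},
\]
where $\ell^1$ is the space of summable complex sequences. This set is compact and convex. A point of $\mathcal K$ determines $(\alpha,\omega)$ through $\zeta$, the constant $c=c(\alpha)+d$, and the real function
\[
p(t)=\sum_{j\in\mathbb Z}p_je^{\ii j\omega t},\qquad p_0=1,\quad p_1=\varepsilon,\quad p_{-j}=\overline{p_j}.
\]
The left side of \eqref{main-eq} is then an absolutely convergent Fourier series, in which $e^{\ii\nu\omega t}$ has coefficient
\[
\sum_{j_1+\cdots+j_m=\nu}(T_h-cT_1)(j_1\omega,\ldots,j_m\omega)\,p_{j_1}\cdots p_{j_m}.
\]
Write this as $-d+R_0$ for $\nu=0$, and as $m\Delta_\alpha(\ii\nu\omega)p_\nu+R_\nu$ for $\nu\ne0$. Thus $R_\nu$ collects the terms with at least two nonzero indices and, when $\nu\neq0$, the term $-md\,T_1(\nu\omega,0,\ldots,0)p_\nu$. Note that $R_{-\nu}=\overline{R_\nu}$.

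The functions $T_h$ and $T_1$ are symmetric, so we may apply \eqref{multi} with the index of largest modulus in the first position. As $\br\nu\leqslant m\max_l\br{j_l}$, this yields
\[
\br\nu^{s+m}(|T_h|+|T_1|)(j_1\omega,\ldots,j_m\omega)\leqslant C\prod_{l=1}^m\br{j_l}^s.
\]
Since $\sum_{j\ne0}\br j^s|p_j|\leqslant C\varepsilon$ and $|d|\leqslant\varepsilon$, it follows that
\begin{equation}\label{rem}
\sum_{\nu\in\mathbb Z}\br\nu^{s+m}|R_\nu|\leqslant C\varepsilon^2\quad\text{on }\mathcal K.
\end{equation}
Define a map on $\mathcal K$ by
\[
\zeta\mapsto\zeta-\Omega(\alpha,\omega)\Big\{\Delta_\alpha(\ii\omega)+\frac{R_1}{m\varepsilon}\Big\},\qquad
d\mapsto R_0,\qquad
p_j\mapsto-\frac{R_j}{m\Delta_\alpha(\ii j\omega)}\quad(j\geqslant2).
\]
By \eqref{disc} and \eqref{rem}, the three quantities defining $\mathcal K$ are at most $r_k/2+C\varepsilon$, $C\varepsilon^2$ and $C\varepsilon^2$ at the image point. So the map sends $\mathcal K$ into itself when $\varepsilon$ is small. Each coordinate of the map is continuous, because $T_h$ and $T_1$ are bounded by $1$ and continuous in $(\alpha,\xi)$. On $\mathcal K$, coordinatewise convergence is equivalent to norm convergence, so the map is continuous.

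By Schauder's theorem there is a fixed point. At this point all the Fourier coefficients vanish, so \eqref{main-eq} holds for every real $t$. Moreover $\|p-1\|_{C^s}\leqslant C\varepsilon$, so $p>0$ for small $\varepsilon$. By Proposition~\ref{prop-crit}, the density \eqref{density} belongs to $\U_{m;h}$. If it were a gamma density, the bounded function $\log p$ would be a linear combination of $1$, $t$ and $e^t$, hence constant. This is impossible, as $p_1=\varepsilon\ne0$.

Finally, for each $s\geqslant s_0$ choose $\varepsilon$ so small that $\|p-1\|_{C^s}<1/s$, and let $\alpha_k$ be a limit point of the resulting shapes as $s\to\infty$. It is the shape attached to some point of the closed disc, so $\alpha_k>\alpha_*$ and $\alpha_k\to\alpha_*$.
\end{proof}

\begin{remark}
Under \eqref{density}, the ratio $h(X_1,\ldots,X_m)/S_m$ has constant regression on $S_m$. By \citet{Lukacs1955}, however, the vector of proportions is not independent of $S_m$. So the independence behind the earlier unbiasedness results is not necessary for unbiasedness.
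\end{remark}

\section{The converse below the threshold}\label{sec:04}

In this section $h=\min$. For a function $v$ on a left half-line, write
\[
\|v\|_{N,T}=\max_{0\leqslant j\leqslant N}\ \sup_{t\leqslant T}|v^{(j)}(t)|.
\]
If near the origin $X$ has a positive density $f$ of class $C^{N+1}$, define
\[
d_N(X,\alpha)=\lim_{T\to-\infty}\Big\|\frac{\dd}{\dd t}\log f(e^t)-(\alpha-1)\Big\|_{N,T}.
\]
Otherwise put $d_N(X,\alpha)=\infty$. This quantity does not depend on the law away from the origin. For $X\sim\text{Gamma}(\alpha',\lambda)$ it equals $|\alpha'-\alpha|$. We call a shape $\alpha$ \emph{rigid} if, for some $N$ and $\epsilon>0$, every $X\in\U_{m;\min}$ with $d_N(X,\alpha)<\epsilon$ is gamma distributed.

The first step is to exclude non-real zeros of $\Delta_\alpha$ from the closed right half-plane. The zero count at the end of the proof is of the kind used in queueing theory.

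\begin{proposition}\label{prop-zero}
Let $\mathcal A\subset(0,\alpha_*]$ be compact, and put $H_\alpha(\rho)=\Delta_\alpha(\rho)/\{\rho(\rho-1)\}$. There is $C$ such that
\[
|H_\alpha(\rho)|\geqslant C^{-1}\br\rho^{-m-2},\qquad\re\rho\geqslant0,\quad\alpha\in\mathcal A.
\]
\end{proposition}

\begin{proof}
Let $X_l\sim\text{Gamma}(\alpha,1)$, with survival function $\overline F$, and write $c=c(\alpha)$. Put
\[
\psi(x)=\int_x^\infty\overline F^{\,m-1}(y)\dd y,\qquad
R(\rho)=\frac{\E[\psi(X_1)X_1^\rho]}{\E[X_1^\rho]},\qquad
\chi(\rho)=c\rho-R(0)+R(\rho).
\]
The function $\phi$ in \eqref{phi} equals a constant minus $\psi(x)+cx$, and $\E[\phi(X_1)]=0$. Hence
\begin{equation}\label{chi}
\Delta_\alpha(\rho)=-\frac{\Gamma(m\alpha)\Gamma(\alpha+\rho)}{\Gamma(\alpha)\Gamma(m\alpha+1+\rho)}\,\chi(\rho).
\end{equation}
In particular $\chi(1)=0$, that is, $c=R(0)-R(1)$. We claim that
\begin{equation}\label{repr}
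R(\rho)=\int_{[m-1,\infty)}\{1+\theta(t)\rho\}(1+t)^{-\rho}\,\Pi(\dd t),
\end{equation}
where $\Pi$ is a positive measure of mass $R(0)$ and
\begin{equation}\label{theta}
0\leqslant\theta(t)<\frac{c}{R(0)},\qquad c-\int\theta\,\dd\Pi\geqslant\kappa:=\min\Big\{c,\frac{R(1)}{18}\Big\}.
\end{equation}

If $\alpha\leqslant1$, then $\Gamma(\alpha)e^x\overline F(x)=\int_0^\infty(x+y)^{\alpha-1}e^{-y}\dd y$ is completely monotone. By Bernstein's theorem, $\overline F^{\,m-1}(x)=\int_{[m-1,\infty)}e^{-xt}\nu(\dd t)$ for a positive measure $\nu$. The claim follows with $\theta=0$ and $\Pi(\dd t)=t^{-1}(1+t)^{-\alpha}\nu(\dd t)$.

If $1<\alpha\leqslant\alpha_*$, then
\[
\Gamma(\alpha)x^{1-\alpha}e^x\overline F(x)=1+(\alpha-1)\int_0^\infty(1+w)^{\alpha-2}e^{-xw}\dd w
\]
is completely monotone. So is $x^{(m-1)(\alpha-1)-1}$, precisely because $\alpha\leqslant\alpha_*$. Therefore $\overline F^{\,m-1}(x)=x\int_{[m-1,\infty)}e^{-xt}\nu(\dd t)$ for a positive measure $\nu$, and $\psi(x)=\int(x/t+1/t^2)e^{-xt}\nu(\dd t)$. This gives \eqref{repr} with
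\[
\theta(t)=\frac t{1+(\alpha+1)t}<\frac1{\alpha+1},\qquad
\Pi(\dd t)=\frac{1+(\alpha+1)t}{t^2(1+t)^{\alpha+1}}\,\nu(\dd t).
\]
We check that $R(0)\leqslant(\alpha+1)c$. For $m\geqslant3$ we have $t\geqslant2$, so
\[
R(0)-c=R(1)\leqslant\frac{\alpha+2}{3(\alpha+1)}R(0)\leqslant\frac\alpha{\alpha+1}R(0),
\]
as required. For $m=2$ we have $R(0)=\alpha G(\alpha)$ and $c=\{1-G(\alpha)\}/2$, where
\begin{equation}\label{G}
G(\alpha)=\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)}=\frac1\pi\int_0^1\frac{u^{\alpha-1/2}}{\sqrt{1-u}}\dd u
\end{equation}
is the Gini coefficient of the gamma law \citep{MJ1979}. This function is convex, with $G(1)=1/2$ and $G(2)=3/8$. So on $[1,2]$ we have $G(\alpha)\leqslant(5-\alpha)/8\leqslant(\alpha+1)/(3\alpha+1)$, which is again the required inequality. The first part of \eqref{theta} follows. For the second, since $\alpha\leqslant2$,
\[
c-\int\theta\,\dd\Pi\geqslant\int\frac{\Pi(\dd t)}{(\alpha+1)\{1+(\alpha+1)t\}}\geqslant\frac19\int\frac{\Pi(\dd t)}{1+t}\geqslant\frac{R(1)}{18}.
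\]
This proves the claim.

For $0\leqslant u\leqslant1$, put $\chi_u(\rho)=c\rho-R(0)+uR(\rho)$. By \eqref{repr} and \eqref{theta},
\begin{equation}\label{lower}
|\chi_u(\rho)|\geqslant\kappa|\rho|-2R(0),\qquad\re\rho\geqslant0,
\end{equation}
and $|R(\ii\omega)|<|\ii c\omega-R(0)|$ for real $\omega\ne0$. Thus $\chi_u$ has no zero on the imaginary axis when $u<1$, and $0$ is the only zero of $\chi=\chi_1$ there. By the argument principle, for $u<1$ the function $\chi_u$ has as many zeros in $\re\rho>0$ as $\chi_0$, namely one. By Hurwitz's theorem, $\chi$ has at most one, counted with multiplicity, and this is $\rho=1$. The zero at $0$ is simple by Proposition~\ref{prop-basic}(b).

Hence $H_\alpha$ has no zero in $\re\rho\geqslant0$. For bounded $\rho$, the asserted bound follows from joint continuity in $(\alpha,\rho)$. For large $\rho$, note that $\kappa$ and $R(0)$ are positive and continuous in $\alpha$. So \eqref{chi}, \eqref{lower} and Stirling's formula give $|\Delta_\alpha(\rho)|\geqslant C^{-1}|\rho|^{-\beta}$, and $\beta\leqslant m$.
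\end{proof}

\begin{proposition}\label{prop-linear}
Let $\mathcal A\subset(0,\alpha_*]$ be compact, let $q=2m+5$, and put
\[
L_\alpha g(t)=\E_\alpha[\{\min(D)-c(\alpha)\}g(t+\log D_1)].
\]
There is $C$ such that, for all $\alpha\in\mathcal A$, all $T$ and all $g\in C^{q+1}(-\infty,T]$ with $\|g'\|_{q,T}<\infty$,
\[
\|g''-g'\|_{0,T}\leqslant C\|L_\alpha g\|_{q,T}.
\]
\end{proposition}

\begin{proof}
Let $v=g'$ and $(k*v)(t)=\int_0^\infty k(y)v(t-y)\dd y$. Then $L_\alpha g=k_1*v$, where
\[
k_1(y)=-\E_\alpha[\{\min(D)-c(\alpha)\}\mathbf 1_{\{-\log D_1>y\}}]
\]
is integrable on $(0,\infty)$ and has Laplace transform $\Delta_\alpha(\rho)/\rho$.

The function $H_\alpha$ is bounded on $\re\rho\geqslant-\alpha/2$, uniformly in $\alpha\in\mathcal A$, so $H_\alpha'$ is uniformly bounded on $\re\rho\geqslant0$. By Proposition~\ref{prop-zero}, $J(\rho)=(1+\rho)^{-q}/H_\alpha(\rho)$ is analytic there, and $|J|+|J'|\leqslant C\br\rho^{-1}$. By the Paley--Wiener and Plancherel theorems, $J$ is the Laplace transform of a function $k_2$ on $(0,\infty)$ with $\int(1+y^2)|k_2(y)|^2\dd y\leqslant C$. In particular, $\int|k_2|\leqslant C$.

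The transform of $k_2*k_1$ is $(1+\rho)^{1-q}-2(1+\rho)^{-q}$. Convolution with $e^{-y}$ has transform $(1+\rho)^{-1}$, and it inverts $1+\partial_t$ on bounded functions with bounded derivative. Therefore
\[
k_2*(1+\partial_t)^qL_\alpha g=(k_2*k_1)*(1+\partial_t)^qv=(1+\partial_t)v-2v=v'-v,
\]
and the bound follows.
\end{proof}

\begin{theorem}\label{thm-rigid}
Let $m\geqslant2$, $N=8m+20$ and $0<\alpha_0<\alpha_*$. There is $\epsilon>0$ such that every $X\in\U_{m;\min}$ with $d_N(X,\alpha_0)<\epsilon$ is gamma distributed. The same holds for $\alpha_0=\alpha_*$ under the additional condition $c_X\leqslant c(\alpha_*)$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of the shape.} For any $\alpha>0$, we may write the density near the origin as $x^{\alpha-1}e^{g(\log x)}$. Dividing \eqref{main-eq} by $e^{mg(t)}$ gives
\begin{equation}\label{exp-eq}
\E_\alpha[\{\min(D)-c_X\}e^{\Theta_t}]=0,\qquad\Theta_t=\sum_{l=1}^m\{g(t+\log D_l)-g(t)\}.
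\end{equation}
Put $\Lambda=-\sum_l\log D_l$, so that $\E_\alpha[e^{u\Lambda}]<\infty$ for $u<\alpha$. First take $\alpha=\alpha_0$. For some $T_0$ we have $\|g'\|_{N,T_0}\leqslant\epsilon$, and hence $|\Theta_t|\leqslant\epsilon\Lambda$ for $t\leqslant T_0$. For small $\epsilon$, continuity shows that \eqref{exp-eq} holds for every $t\leqslant T_0$, and it implies
\begin{equation}\label{match}
c_X=c(\alpha_0)+O(\epsilon),
\end{equation}
with a constant depending only on $m$ and $\alpha_0$. By Proposition~\ref{prop-basic}(a), there is $\alpha\in\mathcal A=[\alpha_0/2,\alpha_*]$ with $c(\alpha)=c_X$, and $\alpha\to\alpha_0$ as $\epsilon\to0$, uniformly in $X$. From now on we use this $\alpha$ and the corresponding $g$. Then $v=g'$ satisfies $\|v\|_{N,T_0}\leqslant\epsilon'$, where $\epsilon'=\epsilon+|\alpha-\alpha_0|$ is as small as we wish. In particular, we may assume $\epsilon'<\alpha_0/4$.

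\emph{Step 2: a superlinear inequality.} Consider any solution $g$ of \eqref{exp-eq} on $(-\infty,T]$ whose derivative $v$ satisfies $\|v\|_{N,T}\leqslant\alpha_0/4$. Since $c_X=c(\alpha)$, symmetry gives
\[
mL_\alpha g(t)=-\E_\alpha[\{\min(D)-c(\alpha)\}(e^{\Theta_t}-1-\Theta_t)].
\]
Let $q=2m+5$. For $0\leqslant j\leqslant q$ and $t\leqslant T$ we have $|\partial_t^j\Theta_t|\leqslant\Lambda\|v\|_{q,T}$, and so
\[
|\partial_t^j(e^{\Theta_t}-1-\Theta_t)|\leqslant C\|v\|_{q,T}^2(1+\Lambda)^qe^{\alpha_0\Lambda/4}.
\]
Hence $\|L_\alpha g\|_{q,T}\leqslant C\|v\|_{q,T}^2$. The Landau--Kolmogorov inequality on a half-line gives $\|v\|_{q,T}\leqslant C\|v\|_{0,T}^{3/4}\|v\|_{4q,T}^{1/4}$, and $4q=N$. By Proposition~\ref{prop-linear},
\begin{equation}\label{key}
\|v'-v\|_{0,T}\leqslant C_1\|v\|_{0,T}^{3/2},
\end{equation}
where $C_1$ depends only on $m$ and $\alpha_0$.

\emph{Step 3: behavior at $-\infty$.} Return to the function $v$ of Step~1. From \eqref{key} and the identity
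\[
v(t-1)=e^{-1}v(t)-\int_{t-1}^te^{t-1-y}\{v'(y)-v(y)\}\dd y,
\]
we get, for $T\leqslant T_0$ and small $\epsilon'$,
\[
\|v\|_{0,T-1}\leqslant\big(e^{-1}+C_1\sqrt{\epsilon'}\big)\|v\|_{0,T}\leqslant e^{-4/5}\|v\|_{0,T}.
\]
Thus $\|v\|_{0,T}=O(e^{4T/5})$ as $T\to-\infty$. Now \eqref{key} gives $(e^{-t}v(t))'=O(e^{t/5})$, so $v(t)=-\lambda e^t+O(e^{6t/5})$ for some $\lambda\in\mathbb R$.

\emph{Step 4: uniqueness.} The function $\tilde g(t)=g(t)+\lambda e^t$ also solves \eqref{exp-eq}. For sufficiently negative $T$, Step~2 applies to its derivative $\tilde v$. By Step~3, $U(T)=\sup_{t\leqslant T}e^{-6t/5}|\tilde v(t)|$ is finite, and for $t\leqslant T$,
\[
|\tilde v(t)|=\Big|\int_{-\infty}^te^{t-y}\{\tilde v'(y)-\tilde v(y)\}\dd y\Big|
\leqslant C_1\|\tilde v\|_{0,T}^{1/2}\,U(T)\int_{-\infty}^te^{t+y/5}\dd y.
\]
Hence $U(T)\leqslant5C_1\|\tilde v\|_{0,T}^{1/2}U(T)$, which forces $U(T)=0$ for sufficiently negative $T$. The density is therefore a multiple of $x^{\alpha-1}e^{-\lambda x}$ near the origin, and Proposition~\ref{prop-cont} completes the proof.
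\end{proof}

\begin{corollary}\label{cor-sharp}
For the extended lower Gini index of any order $m\geqslant2$, the smallest shape that is not rigid is exactly $m/(m-1)$.
\end{corollary}

\begin{proof}
Smaller shapes are rigid by Theorem~\ref{thm-rigid}. The laws \eqref{density} satisfy $d_N(X,\alpha_*)\leqslant|\alpha-\alpha_*|+\|(\log p)'\|_{C^N}$. By Theorem~\ref{thm-exist}, this can be made arbitrarily small for every $N$.
\end{proof}

\section{Application to the classical Gini coefficient and to income models}\label{sec:05}

The classical coefficient and its adjusted estimator are
\[
G=\frac{\E|X_1-X_2|}{2\mu},\qquad\widehat G=\frac{\sum_{1\leqslant j<l\leqslant n}|X_j-X_l|}{(n-1)S_n}.
\]

\begin{corollary}
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, there is a non-gamma population with a positive density on $(0,\infty)$ and $3/8-\epsilon<G<3/8$ such that $\E[\widehat G]=G$ for all $n\geqslant2$.
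\item[(b)] Suppose that $G\geqslant3/8$ and that $d_{36}(X,\alpha_0)=0$ for some $\alpha_0>0$. Then $\E[\widehat G]=G$ for all $n\geqslant2$ if and only if $X$ is gamma distributed.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $m=2$ and $h=\min$. Since $|X_1-X_2|=S_2-2\min\{X_1,X_2\}$, we have $G=1-2c_X$, and the bias of $\widehat G$ is twice \eqref{bias}. Here $\alpha_*=2$, and the function \eqref{G} is continuous and strictly decreasing with $G(2)=3/8$. The Gini coefficient of \eqref{density} tends to $G(\alpha_k)$ as $\alpha\to\alpha_k$ and $p\to1$ uniformly, so (a) follows from Theorem~\ref{thm-exist}.

For (b), suppose that $\widehat G$ is unbiased for all $n$. The derivation of \eqref{match} is valid for every $\alpha_0>0$, and it gives $c_X=c(\alpha_0)$. Hence $\alpha_0\leqslant2$, and Theorem~\ref{thm-rigid} applies. The other implication is the result of \citet{Baydil2025}.
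\end{proof}

\begin{corollary}
Let $X$ have finite mean and follow a generalized gamma distribution, a generalized beta distribution of the second kind, or a finite mixture of these. This includes the Weibull, Dagum and Singh--Maddala models and finite gamma mixtures. If $X$ is not gamma distributed, then for each $m\geqslant2$ and each of the two indices, the sample sizes $n$ at which the estimator is unbiased satisfy $\sum1/n<\infty$.
\end{corollary}

\begin{proof}
The component densities are proportional to $x^{\alpha-1}\exp\{-(x/\sigma)^a\}$ or to $x^{\alpha-1}\{1+(x/\sigma)^a\}^{-r}$, with positive parameters. Any finite mixture therefore has an expansion as in Proposition~\ref{prop-series}. The claim follows from that result and Proposition~\ref{prop-crit}.
\end{proof}

\section{Concluding remarks}\label{sec:06}

We showed that, for every fixed order, each extended Gini estimator is unbiased at all sample sizes for a class of populations strictly larger than the gamma family. Unbiasedness does characterize the gamma family when it is required at sufficiently many orders, or when the density has a convergent expansion in real powers at the origin. For the lower index, the local converse holds at every shape below $m/(m-1)$ and fails at that shape.

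These results do not describe $\U_{m;h}$ completely. We have not determined whether the assumption at the origin can be removed from Theorem~\ref{thm-rigid}, which shapes above $m/(m-1)$ are rigid, or where the threshold lies for the upper index when $m\geqslant3$. The densities of Theorem~\ref{thm-exist} come from a fixed point argument, and we have no closed form for them.

\begin{thebibliography}{99}

\bibitem[Baydil et~al.(2025)]{Baydil2025}
Baydil, B., de la Pe\~na, V.~H., Zou, H. and Yao, H. (2025). Unbiased estimation of the Gini coefficient. \emph{Statistics \& Probability Letters}, 222:110376.

\bibitem[Deltas(2003)]{Deltas2003}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: results and implications for empirical research. \emph{Review of Economics and Statistics}, 85:226--234.

\bibitem[Hale and Verduyn Lunel(1993)]{Hale1993}
Hale, J.~K. and Verduyn Lunel, S.~M. (1993). \emph{Introduction to Functional Differential Equations}. Springer, New York.

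\bibitem[Kagan et~al.(1973)]{KLR1973}
Kagan, A.~M., Linnik, Yu.~V. and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley, New York.

\bibitem[Kleiber and Kotz(2002)]{KK2002}
Kleiber, C. and Kotz, S. (2002). A characterization of income distributions in terms of generalized Gini coefficients. \emph{Social Choice and Welfare}, 19:789--794.

\bibitem[Lukacs(1955)]{Lukacs1955}
Lukacs, E. (1955). A characterization of the gamma distribution. \emph{Annals of Mathematical Statistics}, 26:319--324.

\bibitem[McDonald and Jensen(1979)]{MJ1979}
McDonald, J.~B. and Jensen, B.~C. (1979). An analysis of some properties of alternative measures of income inequality based on the gamma distribution function. \emph{Journal of the American Statistical Association}, 74:856--860.

\bibitem[Shih(2025)]{Shih2025}
Shih, J.-H. (2025). Expectations of some ratio-type estimators under the gamma distribution. arXiv:2505.05080.

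\bibitem[Vila and Quintino(2026)]{VQ2026}
Vila, R. and Quintino, F. (2026). Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models. arXiv:2610.05621.

\bibitem[Vila and Saulo(2025a)]{VS2025a}
Vila, R. and Saulo, H. (2025a). Unbiased estimation in new Gini index extensions under gamma distributions, with application to real income data. arXiv:2506.00666.

\bibitem[Vila and Saulo(2025b)]{VS2025b}
Vila, R. and Saulo, H. (2025b). On the bias of the Gini estimator: Poisson and geometric cases, a characterization of the gamma family, and unbiasedness under gamma distributions. arXiv:2512.14983.

\bibitem[Vila and Saulo(2026)]{VS2026}
Vila, R. and Saulo, H. (2026). Bias analysis of a linear order-statistic inequality index estimator: Unbiasedness under gamma populations. arXiv:2602.14861.

\bibitem[Vila et~al.(2026)]{VSQ2026}
Vila, R., Saulo, H. and Quintino, F. (2026). Unbiased estimation of normalized scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

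\bibitem[Zou et~al.(2025)]{Zou2025}
Zou, H., Yao, H. and de la Pe\~na, V. (2025). A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428.

\end{thebibliography}
\end{document}
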